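# The Price of Positivity in Robust Principal Component Analysis

Claude

*Autonomous unpublished manuscript*

## Abstract

Robust PCA methods for covariance matrices, such as the neural network Denise, write the low-rank part as $UU^\top$ and minimize the entrywise $\ell_1$-norm of the residual. We determine how much accuracy this parametrization can lose. Let $\pi(k,r)$ be the worst ratio, over positive semidefinite inputs of all sizes, between the best error with $r$ columns in $U$ and the best error of an unconstrained matrix of rank $k$. For all $r\ge k\ge1$ we prove that, up to absolute constants,
$$\pi(k,r)\asymp\sqrt{(1+x)\log(e+x)},\qquad x=\frac{k}{\log(2r)} .$$
Thus polynomially many columns leave a price of order $\sqrt k$, and exponentially many are necessary and sufficient for a bounded price. We also show that $\pi(k,k)\le\sqrt k+1$, which is sharp up to an additive $4$ when $k$ is a power of four. For fixed $k\geq 2$, the price decreases to $2$ at the exact rate $r^{-2/(k-1)}$. The upper bounds come from a procedure that restores positivity to the output of any low-rank method.

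## 1 Introduction

*Robust principal component analysis* (RPCA) splits a matrix $M$ into a low-rank part $L$ and a residual $S$ that should be sparse. When $M$ is a covariance matrix, one would like $L$ to be a covariance matrix too. Herrera et al. (2023) build this requirement into their network Denise, which outputs a factor $U$, returns $L=UU^\top$, and targets the minimum of $\|M-UU^\top\|_{\ell_1}$. They count this as an advantage over methods that must correct an indefinite output afterwards and lose accuracy in doing so.

However, neither loss has been quantified. For the Frobenius norm there is none, since a truncated eigendecomposition of $M$ is both optimal and positive semidefinite. For the $\ell_1$-norm this argument fails. We therefore ask: *if the input is positive semidefinite, what does it cost to require the same of the low-rank part, and how many additional columns in $U$ make up for it?*

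Our contribution is an answer for every rank and every number of columns, with upper and lower bounds that agree up to absolute constants. The cost is bounded independently of the matrix size, but it grows with the rank and responds very slowly to additional columns. The hard inputs are the covariance matrices of least-squares residuals, which are exactly diagonal plus low rank.

## 2 Related Work

Write $\|A\|_{\ell_1}=\sum_{i,j}|A_{ij}|$. For a positive semidefinite $n\times n$ matrix $M$, we compare
$$\operatorname{opt}_k(M)=\min_{\operatorname{rank}L\le k}\|M-L\|_{\ell_1},\qquad 
\operatorname{opt}^+_r(M)=\min_{U\in\mathbb R^{n\times r}}\|M-UU^\top\|_{\ell_1}.$$
In the first problem $L$ need not be symmetric. Principal component pursuit (Candès et al., 2011) is a convex surrogate for it. The second problem is the one treated by Baes et al. (2019) and Herrera et al. (2023), whose guarantees do not compare it with the first. We know of no published bounds on the ratio of the two values.

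The closest results concern a different restriction, namely that $L$ be spanned by a few columns of $M$. With $k$ columns this costs a factor at most $k+1$ (Chierichetti et al., 2017). With polynomially many it can still cost $k^{1/2-\gamma}$ for any $\gamma>0$ (Song et al., 2016), which is nearly optimal (Mahankali and Woodruff, 2020). Like ours, the hard instance of Song et al. combines a low-rank matrix with an identity. Their bound does not apply here, because $U$ may have arbitrary columns. Balan and Jiang (2024) and Bandeira et al. (2024) study another conflict between positivity and the $\ell_1$-norm, the cost of exact decompositions into positive rank-one terms.

Several of our tools come from elsewhere. The weighted $\ell_1$-norm of a projection is the quantity in the Chalmers–Lewicki formula for maximal projection constants, and our estimate $\sqrt k$ for it is the Kadec–Snobar bound; see Deręgowska and Lewandowska (2022). Its relation to eigenvalue sums of bounded matrices is used by Wakhare (2026). Lemma 6.2 improves the order of this estimate when the least eigenvalue is close to zero. Its proof uses tensor powers as in Welch (1974) and Alon (2009). Hadamard products have been applied under similar hypotheses to graphs by Jin et al. (2025) and Yip (2026). Our lower bound on the discrete cube is related to the exponential bounds for the uniform approximation property of $L^1$; see Johnson and Pisier (1991).

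A trade-off of the same shape appears in Barvinok's (2012) approximation of convex bodies by polytopes. The upper and lower bounds in that paper differ by a factor $\sqrt{\log k}$ in the polynomial range. In our problem they match, because positivity lets us exchange the rank constraint for a convex trace constraint.

## 3 Restoring Positivity

Let $M\succeq0$, and let $L$ be any real matrix of rank at most $k$. Put
$$L_s=\tfrac12(L+L^\top),\qquad S=M-L_s .$$
Choose a diagonal matrix $D\succ0$ with $D_{ii}\ge\sum_j|S_{ij}|$. Since $\|S\|_{\ell_1}\le\|M-L\|_{\ell_1}$, we can arrange that
$$\operatorname{tr}D\le\|M-L\|_{\ell_1}+\eta \tag{1}$$
for any given $\eta>0$.

### 3.1 Weighted Clipping

Split $A=D^{-1/2}L_sD^{-1/2}$ into its positive and negative spectral parts, $A=A_+-A_-$, and set
$$L_+=D^{1/2}A_+D^{1/2},\qquad N=D^{1/2}A_-D^{1/2}.$$
The matrix $L_+$ is the weighted projection of $L_s$ onto the semidefinite cone, as in Higham (2002). The weights here come from the residual, and Section 5.1 shows that they cannot be omitted.

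### 3.2 Using Additional Columns

For any $W\succeq0$ we have
$$M-(L_++W)=S-(N+W). \tag{2}$$
Additional columns can therefore be spent on a matrix $W$ that cancels most off-diagonal entries of $N$.

> **Algorithm 1: Repair of degree $d\ge1$**
> 1. Compute $D$, $L_+$ and $N$, and let $B=\binom{k+d-1}{d}$.
> 2. Minimize $\|N+D^{1/2}XD^{1/2}\|_{\ell_1}$ over $X\succeq0$ with $\operatorname{tr}X\le2\sqrt k\,B$.
> 3. Obtain $X'$ from the minimizer by keeping its $kB^2$ largest eigenvalues.
> 4. Return $L^{(d)}=L_++D^{1/2}X'D^{1/2}$.

Step 2 is a semidefinite program.

## 4 Theoretical Guarantees

This section states the results. Section 6 contains their proofs.

### 4.1 Notation

Let $P_n$ denote the real symmetric positive semidefinite $n\times n$ matrices, and $P_{r,n}$ those of rank at most $r$. We write $\langle A,A'\rangle=\operatorname{tr}(A^\top A')$, $\|\cdot\|_F$ for the Frobenius norm, and $|\cdot|$ for the Euclidean norm. Logarithms are natural. For $1\le k\le r$, the *price of positivity* is
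$$\pi(k,r)=\sup\left\{\frac{\operatorname{opt}_r^+(M)}{\operatorname{opt}_k(M)}:\ n\in\mathbb N,\ M\in P_n,\ \operatorname{rank}M>k\right\}.$$
If $\operatorname{rank}M\le k$, both optimal values vanish.

### 4.2 Accuracy of the Repair

**Theorem 4.1.** *In the setting of Section 3:*

1. *$L_+\in P_{k,n}$ and $\|M-L_+\|_{\ell_1}\le(1+\sqrt k)\operatorname{tr}D$.*
2. *There is $L'\in P_{k,n}$ with $M-L'\succeq0$ and $\|M-L'\|_{\ell_1}\le(1+\sqrt{6k})\operatorname{tr}D$.*
3. *$L^{(d)}\in P_{k+kB^2,n}$ and $\|M-L^{(d)}\|_{\ell_1}\le\big(3+B^{1/(2d)}\big)\operatorname{tr}D$.*

Taking $L$ optimal and letting $\eta\to0$ in (1) gives
$$\pi(k,r)\le1+\sqrt k,\qquad\text{and}\qquad \pi(k,r)\le3+B^{1/(2d)}\ \text{ if } r\ge k+kB^2. \tag{3}$$

### 4.3 The Order of the Price

Our main result shows that these repairs are optimal up to a constant factor.

**Theorem 4.2.** *Let $1\le k\le r$, $x=k/\log(2r)$ and $q=(1+x)\log(e+x)$. Then*
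$$\frac{\sqrt q}{230}\le\pi(k,r)\le30\sqrt q .$$

For example, $\pi(k,k^a)\asymp\sqrt{k/a}$ uniformly over integers $1\le a\le\sqrt k$. The price stays bounded along a sequence of pairs $(k,r)$ if and only if $k/\log(2r)$ does.

### 4.4 Few Columns and Many Columns

At both ends of the range, sharper statements hold.

**Theorem 4.3.**

1. *For all $r\ge k$ we have $2\le\pi(k,r)\le1+\sqrt k$. In particular, $\pi(1,r)=2$ for every $r$.*
2. *If $k\geq 4$ is a power of four, then $\pi(k,r)\ge\sqrt k-1-2r/k$. In particular, $\sqrt k-3\le\pi(k,k)\le\sqrt k+1$.*
3. *For each $k\ge2$ there are $c_k,C_k>0$ such that, for all $r\ge k$,*
$$c_k\,r^{-2/(k-1)}\le\pi(k,r)-2\le C_k\,r^{-2/(k-1)}.$$

### 4.5 Consequence for the Learning Problem

Let $\mathbb P$ be a compactly supported probability measure on $P_n$. Herrera et al. (2023, Theorem 4.9) show that, as the depth grows, the optimal unsupervised loss of Denise with $r$ columns converges to
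$$\Phi^r_{\min}(\mathbb P)=\inf_{U}\ \mathbb E\,\|M-U(M)U(M)^\top\|_{\ell_1},$$
where $U$ ranges over continuous maps from the support of $\mathbb P$ to $\mathbb R^{n\times r}$.

**Corollary 4.4.** *The least constant $C$ such that $\Phi^r_{\min}(\mathbb P)\le C\,\mathbb E[\operatorname{opt}_k(M)]$ for all $n$ and $\mathbb P$ is $\pi(k,r)$.*

## 5 Examples

### 5.1 Unweighted Clipping

Let $w=(0,1,\dots,1)^\top/\sqrt{n-1}$, $M=(e_1+w)(e_1+w)^\top$ and $L=M-e_1e_1^\top$. Then $L$ has rank two and $\|M-L\|_{\ell_1}=1$. On the span of $e_1$ and $w$, it acts as $\left(\begin{smallmatrix}0&1\\1&1\end{smallmatrix}\right)$.

The coefficient of $ww^\top$ in the negative part of $L$ is $(3\sqrt5-5)/10>1/6$. Deleting the negative eigenvalue therefore raises the error to at least $(n-1)/6$. Weighted clipping leaves an error of at most $(1+\sqrt2)(1+\eta)$.

### 5.2 Inputs of Moderate Size

The supremum defining $\pi$ allows $n$ to be much larger than $r$. The obstruction is already present when they are proportional.

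**Proposition 5.1.** *Let $C\ge1$, let $n$ be a sufficiently large power of two, and put $k=\lceil8(C+1)^2\log(2n)\rceil$. There is $M\in P_n$ such that $\operatorname{opt}_k(M)\le n$ and $\operatorname{opt}_r^+(M)\ge Cn$ for all $r\le n/(4C+4)$.*

### 5.3 Losses Closer to Sparsity

For the loss $\sum|S_{ij}|^p$ with $0<p<1$, and for the number of nonzero entries ($p=0$), the price is infinite for every $r$. Take $M=I-\mathbf 1\mathbf 1^\top/n$, which has a rank-one approximation of loss $n$.

At most $r+1$ vectors in $\mathbb R^r$ have pairwise negative inner products. By Turán's theorem, every $L\in P_{r,n}$ thus has at least $n^2/(r+1)-n$ nonnegative off-diagonal entries. Each contributes at least $n^{-p}$ to the loss, so the ratio tends to infinity with $n$.

## 6 Proofs

We begin with three standard facts. The last is the rank bound of Fan and Hoffman (1954).

**Lemma 6.1.**

1. *If $D\succ0$ is diagonal, then $\|D^{1/2}XD^{1/2}\|_{\ell_1}\le\|X\|_F\operatorname{tr}D$.*
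2. *If $K$ is symmetric and $\rho_i=\sum_j|K_{ij}|$, then $-\operatorname{diag}(\rho)\preceq K\preceq\operatorname{diag}(\rho)$.*
3. *If moreover $K\succeq0$, then $\sum_{i:\rho_i>0}K_{ii}/\rho_i\le\operatorname{rank}K$.*

*Proof.* The first claim is the Cauchy–Schwarz inequality, and the second is diagonal dominance. For the third, delete the zero rows and columns. By the second claim, the matrix with entries $K_{ij}/\sqrt{\rho_i\rho_j}$ has eigenvalues in $[0,1]$, so its trace is at most its rank. ∎

### 6.1 Proof of the Accuracy of the Repair

Rescaling $M$, $L$ and $D$ together, we assume in this subsection that $D=\operatorname{diag}(p_1,\dots,p_n)$ with $\sum_i p_i=1$. Then $\|S\|_{\ell_1}\le1$.

*Proof of Theorem 4.1 (1) and (2).* Write $L=XY^\top$ with $X,Y\in\mathbb R^{n\times k}$. Then
$$4L_s=(X+Y)(X+Y)^\top-(X-Y)(X-Y)^\top .$$
Hence $L_s$, and with it $A$, has at most $k$ positive and at most $k$ negative eigenvalues.

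Put $\tilde M=D^{-1/2}MD^{-1/2}$ and $\tilde S=D^{-1/2}SD^{-1/2}$. Lemma 6.1(2) gives $-I\preceq\tilde S\preceq I$. Since $M\succeq0$, we get $A=\tilde M-\tilde S\succeq-I$. Thus
$$0\preceq A_-\preceq I,\qquad\operatorname{rank}A_-\le k. \tag{4}$$
Lemma 6.1(1) now gives $\|N\|_{\ell_1}\le\sqrt k$, and (2) with $W=0$ proves the first claim.

For the second claim we may assume $k<n$. Let $\tilde M_k$ retain the $k$ largest eigenvalues of $\tilde M$, and put $L'=D^{1/2}\tilde M_kD^{1/2}$. From $\tilde M\preceq A+I$ we get $\lambda_{k+1}(\tilde M)\le1$, so $0\preceq\tilde M-\tilde M_k\preceq I$. In particular $M-L'\succeq0$. The matrix
$$E=(\tilde M-\tilde M_k)-\tilde S=A_+-(A_-+\tilde M_k)$$
has eigenvalues in $[-1,2]$, of which at most $k$ are positive and at most $2k$ negative. Hence $\|E\|_F^2\le6k$. Since $M-L'=S+D^{1/2}ED^{1/2}$, Lemma 6.1(1) completes the proof. ∎

The third claim rests on an eigenvalue inequality for bounded matrices.

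**Lemma 6.2.** *Let $Z$ be symmetric with $|Z_{ij}|\le1$, and suppose that $\tilde Z=D^{1/2}ZD^{1/2}\succeq-\delta I$ with $\delta\ge0$. Let $\sigma$ be the sum of the positive eigenvalues among the $k$ largest eigenvalues of $\tilde Z$. For $d\ge1$, put $B=\binom{k+d-1}{d}$ and $\beta=B^{1/(2d)}$. Then*
$$\sigma\le\beta+1+2\sqrt k\,B\,\delta .$$

*Proof.* Let $\tilde Y$ be the part of the spectral decomposition of $\tilde Z$ belonging to these eigenvalues, and put $Y=D^{-1/2}\tilde YD^{-1/2}$. Then $Y_{ij}=\langle y_i,y_j\rangle$ for some $y_i\in\mathbb R^k$, and
$$\sigma=\sum_ip_i|y_i|^2,\qquad\tilde Y\preceq\tilde Z+\delta I,\qquad Y\preceq Z+\delta D^{-1}. \tag{5}$$
Set $t=\beta+1$, $\mathcal I=\{i:|y_i|^2>t\}$ and $\alpha=\sum_{i\in\mathcal I}p_i$. The indices outside $\mathcal I$ contribute at most $t$ to $\sigma$, so we may assume $\alpha>0$.

We first bound $\alpha$. For $i\in\mathcal I$, let $u_i=y_i/|y_i|$. Let $u,u'$ be independent, each obtained by choosing $u_i$ with probability $p_i/\alpha$. The matrix $Q=\mathbb E[u^{\otimes d}(u^{\otimes d})^\top]$ has trace one. Its rank is at most $B$, the dimension of the space of symmetric tensors. Therefore
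$$m:=\mathbb E\langle u,u'\rangle^{2d}=\|Q\|_F^2\ge1/B,\qquad
\mathbb E|\langle u,u'\rangle|^{2d-1}\le m^{1-1/(2d)}\le\beta m .$$
Define
$$\Gamma_{ij}=\frac{p_ip_j}{|y_i||y_j|}\langle u_i,u_j\rangle^{2d-1}\quad(i,j\in\mathcal I),$$
with all other entries zero. By the Schur product theorem, $\Gamma\succeq0$. Pairing it with the last inequality in (5) gives
$$\alpha^2m=\langle Y,\Gamma\rangle\le\langle Z,\Gamma\rangle+\delta\langle D^{-1},\Gamma\rangle\le\frac{\alpha^2\beta m}{t}+\frac{\delta\alpha}{t}.$$
Since $t-\beta=1$, we obtain $\alpha\le\delta/m\le\delta B$.

It remains to bound the contribution of $\mathcal I$ to $\sigma$, which is the trace of the principal submatrix $\tilde Y_{\mathcal I}$. Let $\Pi$ be the orthogonal projection onto its range, which has dimension at most $k$. Using (5) and $\|\tilde Z_{\mathcal I}\|_F\le\alpha$,
$$\operatorname{tr}\tilde Y_{\mathcal I}=\langle\Pi,\tilde Y_{\mathcal I}\rangle\le\langle\Pi,\tilde Z_{\mathcal I}\rangle+k\delta\le\sqrt k\,\alpha+k\delta\le2\sqrt k\,B\delta ,$$
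where the last step uses $B\ge k$. ∎

*Proof of Theorem 4.1 (3).* Put $T=2\sqrt k\,B$. For symmetric $Z$ with $|Z_{ij}|\le1$, let $\delta(Z)=\max\{0,-\lambda_{\min}(\tilde Z)\}$. By the minimax theorem for compact convex sets, the value of step 2 of Algorithm 1 is
$$\min_{X\succeq0,\ \operatorname{tr}X\le T}\ \max_Z\ \langle\tilde Z,A_-+X\rangle=\max_Z\Big(\langle\tilde Z,A_-\rangle-T\delta(Z)\Big).$$
By (4), the diagonal entries of $A_-$ in an eigenbasis of $\tilde Z$ lie in $[0,1]$ and sum to at most $k$. Hence $\langle\tilde Z,A_-\rangle\le\sigma$, and Lemma 6.2 bounds the value by $\beta+1$.

Let $s=kB^2$, and let $h$ be the sum of the retained eigenvalues of the minimizer $X$. Every discarded eigenvalue is at most $h/s$, so
$$\|X-X'\|_F^2\le\frac hs(T-h)\le\frac{T^2}{4s}=1 .$$
By Lemma 6.1(1), $W=D^{1/2}X'D^{1/2}$ satisfies $\|N+W\|_{\ell_1}\le\beta+2$. The claim follows from (2). ∎

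### 6.2 Proof of the Lower Bounds

For an orthogonal projection $H\in P_n$ and an integer $R\ge\operatorname{rank}H$, define
$$\kappa(H,R)=\inf\{\|K\|_{\ell_1}/n:\ K\succeq H,\ \operatorname{rank}K\le R\}.$$
Our instances have the form $I-H$. This is the covariance matrix of the residuals when white noise is regressed on the range of $H$.

**Lemma 6.3.** *If $\operatorname{rank}H\le k$, then $\pi(k,r)\ge1+\kappa(H,k+r)$.*

*Proof.* For large $m$, put $\nu=nm$, $V=I_n\otimes\mathbf 1_m/\sqrt m$ and $M=I_\nu-VHV^\top$. Since $V^\top V=I_n$, the matrix $M$ is an orthogonal projection. Its rank exceeds $k$, and $\operatorname{opt}_k(M)\le\|I_\nu\|_{\ell_1}=\nu$.

Let $L\in P_{r,\nu}$, $K=VHV^\top+L$ and $R=k+r$. Then $M-L=I-K$ and $\operatorname{rank}K\le R$. We have $V^\top KV\succeq H$ and $\|V^\top KV\|_{\ell_1}\le\|K\|_{\ell_1}/m$. Therefore
$$c:=\|K\|_{\ell_1}/\nu\ge\kappa(H,R).$$
Lemma 6.1(3) and Cauchy–Schwarz give $\sum_i\sqrt{K_{ii}}\le\sqrt{R\|K\|_{\ell_1}}$. Applying $|1-a|\ge1+a-2\sqrt a$ to the diagonal entries of $K$ yields
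$$\frac{\|I-K\|_{\ell_1}}{\nu}\ge1+c-2\sqrt{Rc/\nu}\ge(1+c)\big(1-\sqrt{R/\nu}\big).$$
Let $m\to\infty$. ∎

Taking $H=(1)$ shows that $\pi(k,r)\ge2$. Together with (3), this proves Theorem 4.3(1).

**Lemma 6.4.** *Let $n=2^k$, and let $H_{yz}=\langle y,z\rangle/n$ for $y,z\in\{\pm1\}^k$. If $1\le d\le k$ is an integer with $(4k/d)^d\ge4R^2$, then $\kappa(H,R)\ge\frac1{48}\sqrt{k/d}$.*

*Proof.* The matrix $H$ is the projection onto the linear functions on the cube. Let $K\succeq H$ have rank at most $R$, and put $c=\|K\|_{\ell_1}/n$.

*From rank to trace.* At least half of the rows of $K$ have absolute sum at most $2c$. Let $E$ be the coordinate projection onto these indices, and let $K'=EKE$. Lemma 6.1(3) gives $\operatorname{tr}K'\le2cR$. Since $H$ has constant diagonal $k/n$,
$$\langle K',H\rangle\ge\langle EHE,H\rangle=\|EHE\|_F^2\ge\frac{(\operatorname{tr}EHE)^2}{k}\ge\frac k4 .$$

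*Symmetrization.* Average $K'$ over the symmetries of the cube. This preserves positivity, the trace and the inner product with $H$, and does not increase the $\ell_1$-norm. The average has entries $f(yz)/n$, where $yz$ is the coordinatewise product and $f$ is invariant under permutations of the coordinates.

Its eigenvectors are the characters $\chi_J(y)=\prod_{i\in J}y_i$, and its eigenvalues are the Fourier coefficients $\hat f(J)=a_{|J|}$. With norms taken for the uniform probability measure, we have
$$\|f\|_{L^1}\le c,\qquad a_j\ge0,\qquad\sum_j\binom kja_j\le2cR,\qquad a_1\ge\frac14 .$$

*From trace to degree.* Put
$$h=\sum_J2^{-|J|}a_{|J|}\chi_J,\qquad g=\sum_{|J|\le d}2^{-|J|}a_{|J|}\chi_J .$$
Then $h(y)=\mathbb Ef(y\xi)$ for independent signs $\xi_i$ of mean $1/2$, so $\|h\|_{L^1}\le c$. The function $j\mapsto(4k/j)^j$ increases on $(0,k]$. Thus $4^j\binom kj\ge(4k/j)^j\ge4R^2$ for $d<j\le k$, and
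$$\|h-g\|_{L^2}^2=\sum_{j>d}\frac{\big(\binom kja_j\big)^2}{4^j\binom kj}\le\frac{(2cR)^2}{4R^2}=c^2 .$$
Consequently $\|g\|_{L^1}\le2c$.

*The linear part.* Bonami's lemma states that $\|g\|_{L^4}^4\le9^d\|g\|_{L^2}^4$ for every function of degree at most $d$ on the cube (O'Donnell, 2014, Section 9.1). Combined with $\|g\|_{L^2}^2\le\|g\|_{L^1}^{2/3}\|g\|_{L^4}^{4/3}$, it gives $\|g\|_{L^2}\le3^d\|g\|_{L^1}$.

Let $\zeta(y)=k^{-1/2}\sum_iy_i$. Termwise comparison with Gaussian moments gives $\mathbb E\zeta^{2d}\le(2d-1)!!\le d^d$. By Hölder's inequality,
$$\frac{\sqrt k}{8}\le\frac{\sqrt k\,a_1}{2}=\mathbb E[g\zeta]\le\|g\|_{L^1}^{1-1/d}\|g\|_{L^2}^{1/d}\|\zeta\|_{L^{2d}}\le6c\sqrt d .\qquad∎$$

The sharper statements use frames in place of the cube.

**Lemma 6.5.** *Let $u_1,\dots,u_n\in\mathbb R^k$ be unit vectors with $\sum_iu_iu_i^\top=\frac nkI$ and $|\langle u_i,u_j\rangle|\le\mu\le1$ for $i\ne j$. Let $G$ be their Gram matrix. Then $H=\frac knG$ is a projection of rank $k$, and*
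$$\kappa(H,R)\ge\frac1{\mu+(1-\mu)R/n}.$$

*Proof.* The hypothesis gives $G^2=\frac nkG$, so $H$ is a projection of trace $k$. Let $K\succeq H$ have rank at most $R$ and absolute row sums $\rho_i$. Put $w_i=\mu\rho_i+(1-\mu)K_{ii}>0$ and $b_i=1/w_i$. The matrix $\Gamma_{ij}=b_ib_jG_{ij}$ is positive semidefinite, so
$$\langle\Gamma,K\rangle\ge\langle\Gamma,H\rangle=\frac kn\Big\|\sum_ib_iu_iu_i^\top\Big\|_F^2\ge\frac1n\Big(\sum_ib_i\Big)^2 .$$
On the other hand, $b_ib_j\le(b_i^2+b_j^2)/2$ gives
$$\langle\Gamma,K\rangle\le\sum_ib_i^2K_{ii}+\mu\sum_{i\ne j}b_ib_j|K_{ij}|\le\sum_ib_i^2w_i=\sum_ib_i .$$
Hence $\sum_i1/w_i\le n$. By Hölder's inequality and Lemma 6.1(3),
$$n^3\le\Big(\sum_i\frac1{w_i}\Big)\Big(\sum_i\rho_i\Big)\Big(\sum_i\frac{w_i}{\rho_i}\Big)\le n\,\|K\|_{\ell_1}\big(\mu n+(1-\mu)R\big).\qquad∎$$

*Proof of Theorem 4.3 (2).* When $k\geq4$ is a power of four, $\mathbb R^k$ has $k/2+1$ orthonormal bases such that vectors from different bases have inner product $\pm k^{-1/2}$ (Calderbank et al., 1997). Their union satisfies Lemma 6.5 with $\mu=k^{-1/2}$ and $n\ge k^2/2$. By Lemma 6.3,
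$$\pi(k,r)\ge1+\frac{\sqrt k}{1+\sqrt k\,(k+r)/n}\ge1+\sqrt k-\frac{k(k+r)}n\ge\sqrt k-1-\frac{2r}k .\qquad∎$$

*Proof of Proposition 5.1.* Let $n=2^m$ and $\mu=1/(2C+2)$. Take $n$ large enough that $k\le\mu n/2$. Choose a uniformly random $k$-element set $\mathcal A\subset\mathbb F_2^m$, and put
$$u_y=k^{-1/2}\big((-1)^{a\cdot y}\big)_{a\in\mathcal A},\qquad y\in\mathbb F_2^m .$$
Orthogonality of characters gives $\sum_yu_yu_y^\top=\frac nkI$.

The inner product $\langle u_y,u_z\rangle$ depends only on $y+z$. For $y\ne z$, Hoeffding's inequality for sampling without replacement shows that its absolute value exceeds $\mu$ with probability at most $2e^{-k\mu^2/2}\le1/n$. A union bound over the $n-1$ nonzero values of $y+z$ gives a set $\mathcal A$ for which Lemma 6.5 applies.

Let $M=I-H$, so that $\operatorname{opt}_k(M)\le n$. If $r\le\mu n/2$, then $\kappa(H,k+r)\ge1/(2\mu)=C+1$. Every $L\in P_{r,n}$ thus satisfies $\|M-L\|_{\ell_1}\ge\|H+L\|_{\ell_1}-n\ge Cn$. ∎

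### 6.3 Proof of the Order of the Price

*Proof of Theorem 4.2.* We have $q\ge1$, and $\log(eq)=1+\log(1+x)+\log\log(e+x)$ lies between $\log(e+x)$ and $3\log(e+x)$. Hence
$$\frac1{1+x}\le\frac{\log(eq)}q\le\frac3{1+x}. \tag{6}$$

*Upper bound.* If $k<128q$, then (3) gives $\pi(k,r)\le1+\sqrt k\le13\sqrt q$. Otherwise let $d=\lfloor k/(128q)\rfloor\ge1$, so that $k/d\le256q$. Put $b=(2ek/d)^d$. We have
$$B\le\big(e(1+k/d)\big)^d\le b .$$
The function $j\mapsto(2ek/j)^j$ increases on $(0,k]$. Therefore $b\ge2ek$ and, by (6),
$$\log b\le\frac k{128q}\log(256eq)\le\frac{7k}{128}\cdot\frac{\log(eq)}q\le\frac{21}{128}\log(2r).$$
It follows that $k+kB^2\le b^3\le\sqrt{2r}\le r$. Now (3) gives
$$\pi(k,r)\le3+\sqrt{e(1+256q)}\le30\sqrt q .$$

*Lower bound.* If $q<256$, then $\pi(k,r)\ge2\ge\sqrt q/8$. Otherwise $x\ge1$. Since $x\le k/\log(2k)$ and $e+x\le(2k)^3$, we have $q\le2x\log(e+x)\le6k$.

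Let $d=\lceil16k/q\rceil$. Then $1\le d\le k$ and $d\le22k/q$. Using the monotonicity of $j\log(4k/j)$, the inequality $\log(q/4)\ge\frac12\log(eq)$, and (6),
$$d\log\frac{4k}d\ge\frac{16k}q\log\frac q4\ge\frac{8k}{1+x}\ge4\log(2r).$$
Thus $(4k/d)^d\ge(2r)^4\ge4(k+r)^2$. Lemmas 6.3 and 6.4 give
$$\pi(k,r)\ge\frac1{48}\sqrt{\frac q{22}}\ge\frac{\sqrt q}{230}.\qquad∎$$

### 6.4 Proof of the Rate of Convergence

**Lemma 6.6.** *Suppose that $w_1,\dots,w_s\in\mathbb R^k$ have length at most $\tau$ and that their convex hull contains the unit ball. Then $\pi(k,k+s)\le2+k(\tau^2-1)$.*

*Proof.* Put $\gamma=1+k(\tau^2-1)$, and normalize $D=\operatorname{diag}(p)$ as in Section 6.1. By (1) and (2), it suffices to find $W\in P_{s,n}$ with $\|N+W\|_{\ell_1}\le\gamma$.

Write $N_{ii'}=\ell_i\ell_{i'}\langle\theta_i,\theta_{i'}\rangle$ with $\ell_i\ge0$ and unit vectors $\theta_i\in\mathbb R^k$, and put $h_i=\ell_i^2/p_i$. The matrix $\sum_ih_i\theta_i\theta_i^\top$ has the same nonzero eigenvalues as $A_-$. By (4),
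$$\sum_ih_i\theta_i\theta_i^\top\preceq I,\qquad\sum_ih_i\le k .$$
Choose convex combinations $\theta_i=\sum_ja_{ij}w_j$. The matrix $\sum_ja_{ij}w_jw_j^\top-\theta_i\theta_i^\top$ is a covariance matrix of trace at most $\tau^2-1$. With $c_j=\sum_ih_ia_{ij}$, we obtain
$$\sum_jc_jw_jw_j^\top\preceq\gamma I .$$
Discard the indices $j$ with $c_j=0$; for these, $\ell_ia_{ij}=0$ for every $i$. The last inequality says that the Gram matrix $G$ of the remaining $w_j$ satisfies $G\preceq\Delta:=\gamma\operatorname{diag}(1/c_j)$.

Let $F_{ij}=\ell_ia_{ij}$. Then $N=FGF^\top$, and $W=F(\Delta-G)F^\top$ belongs to $P_{s,n}$. By Cauchy–Schwarz,
$$\|N+W\|_{\ell_1}=\gamma\sum_j\frac{\big(\sum_i\ell_ia_{ij}\big)^2}{c_j}\le\gamma\sum_j\sum_ip_ia_{ij}\le\gamma .\qquad∎$$

*Proof of Theorem 4.3 (3).* For $0<\varepsilon\le1$, the unit sphere of $\mathbb R^k$ has an $\varepsilon$-net of size at most $C'_k\varepsilon^{-(k-1)}$. Every unit vector has inner product at least $1-\varepsilon^2/2$ with some net point. The net scaled by $\tau=(1-\varepsilon^2/2)^{-1}$ therefore satisfies Lemma 6.6, and $\tau^2-1\le3\varepsilon^2$. Taking $\varepsilon=(C_k'/(r-k))^{1/(k-1)}$ proves the upper bound for large $r$. The finitely many remaining values are covered by (3).

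For the lower bound, let $m=\lceil(4r)^{1/(k-1)}\rceil$. Take the vectors $z\in\mathbb Z^k$ with $\|z\|_\infty=m$, one from each pair $\pm z$, and normalize them to unit length. This gives $n\ge(2m+1)^{k-1}\ge2(k+r)$ vectors $u_i$. Invariance under signed permutations gives $\sum_iu_iu_i^\top=\frac nkI$.

Any unit vectors $u,v$ satisfy
$$\left\|\frac u{\|u\|_\infty}-\frac v{\|v\|_\infty}\right\|_\infty\le\frac{2\|u-v\|_\infty}{\|u\|_\infty}\le2\sqrt k\,|u-v| .$$
Hence $|u_i\pm u_j|\ge1/(2m\sqrt k)$ for $i\ne j$, and Lemma 6.5 applies with $\mu=1-1/(8km^2)$. By Lemma 6.3,
$$\pi(k,r)\ge1+\frac1{1-(1-\mu)/2}\ge2+\frac1{16km^2}.$$
Since $m\le2(4r)^{1/(k-1)}$, the claim follows. ∎

### 6.5 Proof of the Consequence for the Learning Problem

*Proof of Corollary 4.4.* By Herrera et al. (2023, Theorem 4.1(ii)), there is a Borel map $U^\star$ attaining $\operatorname{opt}_r^+(M)$ for every $M\in P_n$. If $r>n$, we use their map for $n$ columns and append zeros.

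The map is bounded on the support of $\mathbb P$, because
$$\|U^\star\|_F^2\le\|U^\star U^{\star\top}\|_{\ell_1}\le2\|M\|_{\ell_1}.$$
Continuous maps are dense in $L^2(\mathbb P;\mathbb R^{n\times r})$, and the expected loss is continuous on this space. Thus $\Phi^r_{\min}(\mathbb P)=\mathbb E[\operatorname{opt}^+_r(M)]$, which gives the inequality with $C=\pi(k,r)$. Point masses show that no smaller constant works. ∎

## 7 Discussion

We have determined, up to absolute constants, what the parametrization $L=UU^\top$ costs in $\ell_1$ robust PCA. The cost belongs to the output layer, so depth and training data do not reduce it. Both optimal values are continuous in $M$, so the gaps persist on neighbourhoods of our instances. They are worst-case statements, and there is no cost on an input whose best rank-$k$ approximation is already positive semidefinite.

The results also compare the two ways of obtaining a positive semidefinite output. Repairing an optimal unconstrained solution has, up to a constant factor, the same worst-case ratio as optimizing over $U$ exactly.

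Two questions remain open. The first is whether $\pi(k,k)/\sqrt k\to1$ along all integers; we have proved this along powers of four. The second concerns the additional requirement that the residual be positive semidefinite. Theorems 4.1(2) and 4.2 show that its price is also of order $\sqrt k$ when $r$ is polynomial in $k$. We do not know whether exponentially many columns make that price bounded.
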